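# Immigrated Urn Models with Removal of Rival Balls – Regions of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an immigrated urn (IMU) model, ball counts may be negative and a response may remove balls. The existing limit theory, however, lets a treatment remove only its own balls. We allow it to remove those of its rivals, and ask for which response probabilities the allocation still converges to the usual target. The usual strong law and central limit theorem persist under a diagonal stability condition. For two treatments, the sign of a determinant decides the question. For many treatments the answer can be essentially arbitrary. Given any closed set $\mathcal C\subset[0,1]^r$, we construct an IMU design that attains its target almost surely if the first $r$ success probabilities lie in $\mathcal C$. Otherwise, with positive probability, its allocation proportions have no limit. The design has constant immigration rates, its responses only remove balls, and the number of treatments depends only on $r$.

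## 1. Introduction

1.1. *Urn designs and the removal of balls.* The drop-the-loser (DL) rule of Ivanova (2003) discards a ball after each failure and refills the urn by immigration. Zhang, Hu, Cheung and Chan (2011), hereafter ZHCC, placed this rule in the class of IMU models. Let $\mathbf a$ be the vector of immigration rates and $\mathbf H$ the mean adding rule. When the row sums of $\mathbf H$ are less than one, they showed that the allocation proportions converge to the normalized vector $\mathbf a(\mathbf I-\mathbf H)^{-1}$ and are asymptotically normal. For binary responses and constant immigration, the variance attains the lower bound of Hu, Rosenberger and Zhang (2006). Zhang (2014) surveys these results.

The definition of an IMU model allows any entry of the adding rule to be negative, but the theorems of ZHCC require the off-diagonal entries to be nonnegative. This excludes a natural way to reward a success, namely to take balls away from a competing treatment. We call this *cross removal*. The branching process methods for Pólya urns (Janson, 2004) do not cover it either. Popov, Shcherbakov and Volkov (2022) studied cross removal in growing urns, where a colour that reaches zero is lost, and showed that only noninteracting colours survive. An IMU model behaves differently, because a negative count is a debt that immigration can repay.

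1.2. *Objectives and organization of the paper.* A design is chosen before the success probabilities $\mathbf p$ are known. One therefore needs its *region of consistency*, the set of $\mathbf p$ at which the allocation converges almost surely to the target. Under the hypotheses of ZHCC, this is the whole parameter space. We ask what it can be under cross removal. Our contributions are the following.

(a) We show that the debts in the urn follow a Skorokhod problem in an orthant, and derive criteria for consistency, asymptotic normality and divergence.

(b) We extend the limit theorem of ZHCC, for bounded rules and constant immigration, to all diagonally stable $\mathbf I-\mathbf H$. For two treatments the condition is necessary and sufficient.

(c) As our main result, we realize every closed subset of $[0,1]^r$ as the region of consistency, in $r$ of the success probabilities, of an IMU design.

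For (a) we adapt the fluid method of queueing theory (Chen, 1995; Dai, 1995). The work closest to (c) is that of Gamarnik and Katz (2015). They used a cyclic clock to simulate a counter machine in a Skorokhod problem, and proved that stability from a prescribed initial state is undecidable. Baeumer and Kresin (2026) recently proved undecidability of stationarity for signed Hawkes processes. Our aim is to prescribe an entire parameter region exactly. Moreover, an urn starts at the origin on the fluid scale, so we cannot prepare its state and must control every path that leaves the origin.

We borrow the use of a clock from Gamarnik and Katz, and the three-dimensional spiral from Bernard and El Kharroubi (1991). The coding of sequences in saturated linear maps comes from Siegelmann and Sontag (1994). Blondel and Tsitsiklis (2000) tied growth to the restart of a computation in their work on matrix products.

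Section 2 contains the model and the results, Section 3 gives examples, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. The immigrated urn model with cross removal

2.1. *The basic framework.* Vectors are rows, a prime denotes transposition, and $|\cdot|$ is the $\ell^1$ norm. The urn holds $Z_{0,0}>0$ immigration balls and a real number $Z_k$ of balls of each treatment type $k=1,\dots,K$. A type is drawn with probabilities proportional to $(Z_{0,0},Z_1^+,\dots,Z_K^+)$.

- An immigration ball is returned together with $a_k$ balls of each type $k$, and no subject is treated.
- A ball of type $k$ assigns the next subject, say the $m$th, to treatment $k$. The ball is dropped, and $D_{m,kj}$ balls of each type $j$ are added. The row $\mathbf D_m^{(k)}=(D_{m,k1},\dots,D_{m,kK})$ is a function of the response, and its entries may have either sign.

After $n$ assignments, let $\mathbf N_n$ be the vector of numbers of subjects on the treatments, $\mathbf Z_n$ the vector of treatment ball counts, and $N_{n,0}$ the number of immigration draws. All results hold for every initial composition.

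2.2. *Notation and assumptions.* Put
$$\mathbf H=\mathsf E\mathbf D_1,\qquad \mathbf R=\mathbf I-\mathbf H,\qquad \mathbf u=\mathbf a\mathbf R^{-1},\qquad \mathbf v=\mathbf u/|\mathbf u|.$$
The urn is *consistent* if $\mathbf N_n/n\to\mathbf v$ a.s.

**Assumption 2.1.** The matrices $\mathbf D_m$ are i.i.d. and bounded, $\mathbf R$ is invertible, and all entries of $\mathbf a$ and $\mathbf u$ are positive.

**Assumption 2.2.** For some positive diagonal matrix $\boldsymbol\Delta$, we have $\mathbf x\mathbf R\boldsymbol\Delta\mathbf x'>0$ for all nonzero $\mathbf x\ge\mathbf 0$.

Assumption 2.2 keeps the positive counts small. It holds, for instance, if $\mathbf R$ has nonnegative entries and a positive diagonal.

A *fluid path from* $\mathbf w\ge\mathbf 0$ is a pair of Lipschitz functions $(\mathbf L,\mathbf W)$ on $[0,\infty)$ such that
$$\mathbf W(t)=\mathbf w+\mathbf L(t)\mathbf R-t\mathbf a\ge\mathbf 0,\qquad \mathbf L(0)=\mathbf 0, \tag{2.1}$$
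where each $L_k$ is nondecreasing and increases only when $W_k=0$. Here $t$ counts immigration draws, $\mathbf L$ counts assignments and $\mathbf W$ is the debt. The derivative of a Lipschitz function vanishes a.e. on its zero set, so
$$\dot L_k\dot W_k=0\quad\text{a.e.} \tag{2.2}$$

For a set $J$ of treatments, write $S=\sum_{k\in J}W_k$. We call $J$ *escaping* if $S\not\equiv0$ on some fluid path from $\mathbf 0$, and there is $c>0$ such that on every fluid path from $\mathbf 0$,
$$S(s)>0\quad\text{implies}\quad S(t)\ge c(t-s)\ \text{ for all }t>s. \tag{2.3}$$

2.3. *Main asymptotic results.* The first theorem transfers properties of fluid paths to the urn.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *If $\mathbf W\equiv\mathbf 0$ on every fluid path from $\mathbf 0$, the urn is consistent.*

(ii) *Suppose there is $T_0$ such that every fluid path has $\mathbf W(t)=\mathbf 0$ for $t\ge T_0|\mathbf w|$. Then the urn is consistent, $\mathbf Z_n=O(\log n)$ a.s., and*
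$$\sqrt n\Big(\frac{\mathbf N_n}{n}-\mathbf v\Big)\xrightarrow{\mathscr D}N(\mathbf 0,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\mathbf A'\Big(\sum_kv_k\mathsf{Var}\{\mathbf D_1^{(k)}\}\Big)\mathbf A, \tag{2.4}$$
*where $\mathbf A=\mathbf R^{-1}(\mathbf I-\mathbf 1'\mathbf v)$.*

(iii) *If some $J$ is escaping, the urn is not consistent. If also $S\equiv0$ on every linear fluid path from $\mathbf 0$, then with positive probability $\mathbf N_n/n$ has no limit.*

**Corollary 2.1.** *Let Assumptions 2.1 and 2.2 hold. If $\mathbf R\boldsymbol\Delta+\boldsymbol\Delta\mathbf R'$ is positive semidefinite for some positive diagonal $\boldsymbol\Delta$, the urn is consistent. If it is positive definite, (2.4) holds.*

**Proof.** Since $\dot{\mathbf W}=(\dot{\mathbf L}-\mathbf u)\mathbf R$, (2.2) gives
$$\frac{d}{dt}\mathbf W\boldsymbol\Delta\mathbf u'=-(\dot{\mathbf L}-\mathbf u)\mathbf R\boldsymbol\Delta(\dot{\mathbf L}-\mathbf u)'\le0\quad\text{a.e.}$$
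Thus Theorem 2.1(i) applies. When $\mathbf W\neq\mathbf 0$, some $\dot L_k$ is zero. In the definite case the derivative is then below a negative constant, and Theorem 2.1(ii) applies. $\Box$

The definite case is called *diagonal stability*. It implies Assumption 2.2, and it is the condition used by Goh (1977) for Lotka–Volterra systems.

**Remark 2.1.** Suppose that $\mathbf H\mathbf 1'<\mathbf 1'$ and there is no cross removal. Then $\mathrm{diag}(\mathbf u)\mathbf R$ has nonpositive off-diagonal entries and positive row and column sums. Its symmetric part is strictly diagonally dominant, so $\mathbf R$ is diagonally stable with $\boldsymbol\Delta=\mathrm{diag}(\mathbf u)^{-1}$. Hence Corollary 2.1 contains the central limit theorem of ZHCC for bounded rules and constant immigration.

**Corollary 2.2.** *Let $K=2$ and let Assumptions 2.1 and 2.2 hold. The urn is consistent if and only if $\det\mathbf R>0$, and then (2.4) holds.*

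**Proof.** Assumption 2.2 gives $R_{11},R_{22}>0$. Suppose $\det\mathbf R>0$. If $R_{12}R_{21}\ne0$, choose $|R_{12}|\Delta_2=|R_{21}|\Delta_1$. Otherwise choose $\Delta_1/\Delta_2$ sufficiently large or small. In each case $(R_{12}\Delta_2+R_{21}\Delta_1)^2<4R_{11}R_{22}\Delta_1\Delta_2$, and Corollary 2.1 applies.

If $\det\mathbf R<0$, then $\mathbf u>\mathbf 0$ means that $a_1R_{12}>a_2R_{11}$ and $a_2R_{21}>a_1R_{22}$. A fluid path from $\mathbf 0$ cannot enter the open quadrant, where both coordinates decrease. Where $W_1=0<W_2$, we have $\dot W_2=a_1R_{12}/R_{11}-a_2>0$ a.e., and similarly on the other axis. Motion along either axis is a fluid path, so $\{1,2\}$ is escaping. $\Box$

We now come to the main result. Responses are binary, and $p_k$ is the success probability of treatment $k$. A set is *effectively closed* in $[0,1]^r$ if it is obtained by deleting open cubes with rational vertices that are listed by an algorithm.

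**Theorem 2.2.** *Let $r\ge1$ and $K=r+4^{r+1}(70r+86)$. For every closed set $\mathcal C\subset[0,1]^r$ there is a $K$-treatment IMU design with constant immigration rates, and with all $D_{m,kj}\le0$, such that:*

(a) *Assumptions 2.1 and 2.2 hold for every $\mathbf p\in[0,1]^K$;*

(b) *if $(p_1,\dots,p_r)\in\mathcal C$, then $\mathbf N_n/n\to\mathbf v(\mathbf p)$ a.s.;*

(c) *if $(p_1,\dots,p_r)\notin\mathcal C$, then with positive probability $\mathbf N_n/n$ has no limit.*

*If $\mathcal C$ is effectively closed, the immigration rates and adding rules can be taken rational, with $K$ allowed to depend on $\mathcal C$.*

**Remark 2.2.** These designs satisfy every hypothesis of Theorem 2.2 of ZHCC except the sign condition. In the construction, $\mathbf u(\mathbf p)$ is affine in $\mathbf p$, while the eigenvalues and principal minors of $\mathbf H(\mathbf p)$ do not depend on $\mathbf p$. No condition on eigenvalues or principal minors can therefore characterize consistency.

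## 3. Examples and Applications

Write $q_k=1-p_k$.

*Example 1: Two treatments.* Modify the DL rule, with $\mathbf a=(1,1)$, so that a success returns the drawn ball and removes $\alpha>0$ balls of the other type. Then
$$\mathbf R=\begin{pmatrix}q_1&\alpha p_1\\ \alpha p_2&q_2\end{pmatrix},\qquad \frac{v_1}{v_2}=\frac{q_2-\alpha p_2}{q_1-\alpha p_1}.$$
If both $p_k<1/(1+\alpha)$, then (2.4) holds, and the better treatment receives a larger share than under the DL rule. If both $p_k$ lie in $(1/(1+\alpha),1)$, the target is still positive, but the urn is not consistent.

*Example 2: Three equally good treatments.* Let $\mathbf a=(1,1,1)$ and $p_k=p<1$, with $q=1-p$. A failure drops the drawn ball. A success on treatment $k$ returns it and removes one ball of type $k-1$, with indices taken modulo 3. The target is equal allocation.

The eigenvalues of $\mathbf R+\mathbf R'$ are $2$ and $2-3p$. By Corollary 2.1, the urn is consistent for $p\le2/3$, and for $p<2/3$ it satisfies (2.4) with
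$$\boldsymbol\Sigma=\frac{pq}{1-3pq}\Big(\mathbf I-\frac13\mathbf 1'\mathbf 1\Big).$$

Now let $p>2/3$. On a fluid path from $\mathbf 0$ we have $W_k=qL_k+pL_{k+1}-t$, and the path cannot enter the open orthant. The times at which $W_k=W_{k+1}=0<W_{k+2}$ form a null set, since at almost all of them $q\dot L_k=1-p/q<0$. When only $W_k$ vanishes, $\dot W_{k-1}=p/q-1$ and $\dot W_{k+1}=-1$. Hence $|\mathbf W|$ grows at rate $p/q-2>0$ whenever it is positive, and no nonzero $\mathbf W$ is linear. Visiting the three faces in turn, for durations $(p/q-1)^n$, $n\in\mathbb Z$, gives a nonzero path.

By Theorem 2.1(iii), the proportions have no limit with positive probability. The threshold is thus exactly $p=2/3$, although the variance formula is smooth there.

*Example 3: Irregular regions.* The middle-thirds Cantor set is effectively closed. So some design with rational coefficients is consistent exactly when $p_1$ belongs to it. One may instead take a nowhere dense closed set of measure $0.99$. The resulting design is consistent for 99 percent of the values of $p_1$, yet every interval contains a subinterval on which it is not.

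## 4. Conclusions

Cross removal is safe under diagonal stability, and it provides new targets with the usual variance formula. Beyond that condition, the target formula says little about the behaviour of the urn: any closed set of values of $r$ success probabilities can be the set on which the target is attained.

The results have three limitations. We have treated bounded adding rules and constant immigration rates. Divergence is proved with positive probability, not with probability one. The number of treatments in Theorem 2.2 is far larger than in any trial, and we have not tried to minimize it.

## Appendix. Proofs

We first deduce Theorem 2.2 from Theorem 2.1 and three lemmas. We then prove the lemmas, and finally Theorem 2.1.

The idea is to build a clock out of three treatments at the threshold of Example 2, so that its amplitude neither grows nor decays. The clock drives a computation that searches for a cube containing $(p_1,\dots,p_r)$ and missing $\mathcal C$. Finding one enlarges the amplitude and restarts the search. A fluid path can leave the origin only through infinitely many such enlargements.

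Let $\sigma(z)=\min(1,z^+)$, applied coordinatewise. Given a $d\times d$ matrix $\boldsymbol\Theta$, a vector $\mathbf b$ and $\boldsymbol\pi\in[0,1]^d$, put
$$\Phi_\theta(\mathbf x)=\sigma(\mathbf x\boldsymbol\Theta+\mathbf b+\theta\boldsymbol\pi),\qquad \mathbf x\in[0,1]^d,\quad 0\le\theta\le1.$$
We call $\Phi=\Phi_1$ a *restart map* if:

- the last row of $\boldsymbol\Theta$ is zero;
- $\Phi_\theta(\mathbf 0)$ does not depend on $\theta$;
- whenever the last coordinate of some $\Phi_\theta(\mathbf x)$ is positive, its other coordinates are zero.

The map *rings* if some iterate $\Phi^n(\mathbf 0)$ has a positive last coordinate. Otherwise it is *silent*. From now on, $\mathbf p=(p_1,\dots,p_r)$.

**Lemma A.1.** *For every closed $\mathcal C\subset[0,1]^r$ there are $4^{r+1}$ restart maps, with $d=7r+8$, which are all silent if and only if $\mathbf p\in\mathcal C$. In each map, $\boldsymbol\Theta$ and $\mathbf b$ do not depend on $\mathbf p$, and $\boldsymbol\pi$ consists of $p_1/4,\dots,p_r/4$ in fixed positions and zeros elsewhere. For effectively closed $\mathcal C$, one can take $\boldsymbol\Theta$ and $\mathbf b$ rational, with other values of $d$.*

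For Lipschitz $f$ with $f(0)=0$, and $c>0$, define
$$P_cf(t)=\max_{s\le t}\{f(s)-c(t-s)\},\qquad \Gamma f(t)=\max_{s\le t}\{f(t)-f(s)\}.$$
We use four elementary facts.

1. $\Gamma(f-ct)=f+P_c(-f)$.
2. If $\dot f\ge-c$, then $P_cf=f$.
3. If $\dot f\le\lambda$ with $\lambda\ge0$, the slope of $P_cf$ lies in $[-c,\lambda]$.
4. (Skorokhod's lemma.) A Lipschitz function $y$ equals $P_cf$ if and only if $y\ge f$, and $y+ct$ starts at zero, is nondecreasing, and increases only when $y=f$.

A *network* is a system of equations, called *gates*,
$$y_k=P_{c_k}\big((\mathbf y\mathbf B)_k\big),$$
for a Lipschitz function $\mathbf y$ with $\mathbf y(0)=\mathbf 0$. We require that $B_{kk}=0$, that $B_{jk}>0$ only if $j<k$, and that $\mathbf I-\mathbf B$ be invertible.

**Lemma A.2.** *Each restart map has an associated network of $5d+3$ gates with the following properties.*

(i) *If the map is silent, the only solution is $\mathbf y\equiv\mathbf 0$.*

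(ii) *If it rings, there is a set $J$ of gates such that $S=\sum_{k\in J}(\mathbf y-\mathbf y\mathbf B)_k$ is nonzero for some solution, satisfies (2.3) with one constant for all solutions, and vanishes for all linear solutions.*

*The rates are $\mathbf c=\mathbf c^0-\boldsymbol\pi\mathbf E>\mathbf 0$, with $\mathbf E\ge0$ entrywise. Here $\mathbf B,\mathbf c^0,\mathbf E$ depend only on $\boldsymbol\Theta,\mathbf b$, and are rational when these are.*

**Lemma A.3.** *Consider a network with rates $\mathbf c\le\mathbf c^0$. With entrywise positive and negative parts, put*
$$\lambda_k=1+\sum_j(B_{jk}^+\lambda_j+B_{jk}^-c_j^0),\qquad \mathbf G=\begin{pmatrix}\mathbf B^-&\mathbf I\\ \mathbf B^+&\mathbf 0\end{pmatrix},\qquad \tilde{\mathbf c}=(\mathbf c,\boldsymbol\lambda).$$
*Then $\mathbf I+\mathbf G$ is invertible. For $\mathbf R=\mathbf I+\mathbf G$ and $\mathbf a=\tilde{\mathbf c}\mathbf R$, the fluid paths from $\mathbf 0$ are exactly*
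$$\mathbf L=(\mathbf y,-\mathbf y)+t\tilde{\mathbf c},\qquad \mathbf W=(\mathbf y-\mathbf y\mathbf B,\mathbf 0),$$
*where $\mathbf y$ solves the network.*

**Proof of Theorem 2.2.** Apply Lemmas A.2 and A.3 to each map in Lemma A.1. This gives $4^{r+1}$ blocks of $10d+6$ treatments. Each block has a matrix $\mathbf G\ge0$ and rates
$$\tilde{\mathbf c}(\mathbf p)=\tilde{\mathbf c}(\mathbf 0)-\sum_ip_i\boldsymbol\gamma_i>\mathbf 0,\qquad\boldsymbol\gamma_i\ge\mathbf 0.$$

Give the block the immigration rates $\tilde{\mathbf c}(\mathbf 0)(\mathbf I+\mathbf G)$. Its adding rule is $-\mathbf G$ within the block and zero outside it, whatever the response. Add treatments $1,\dots,r$, each with immigration rate 1. A failure on treatment $i\le r$ only drops the drawn ball. A success also removes the vector $\boldsymbol\gamma_i(\mathbf I+\mathbf G)$ from each block.

The full matrix $\mathbf R$ is nonnegative with unit diagonal, and is block triangular with invertible diagonal blocks. The vector $\mathbf u$ consists of $r$ ones followed by the vectors $\tilde{\mathbf c}(\mathbf p)$. This proves (a).

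On a fluid path from $\mathbf 0$, we have $W_i=L_i-t$ for $i\le r$. Hence $L_i=t$ and $W_i=0$. In each block, (2.1) becomes $\mathbf W=(\mathbf L-t\tilde{\mathbf c}(\mathbf p))(\mathbf I+\mathbf G)$. So the fluid paths from $\mathbf 0$ are obtained by choosing a solution of each network separately.

If $\mathbf p\in\mathcal C$, all these solutions vanish, and Theorem 2.1(i) gives (b). Otherwise some map rings, and Lemma A.2(ii) with Theorem 2.1(iii) gives (c). Every step preserves rationality. $\Box$

**Proof of Lemma A.1.** *Step 1: A covering of Whitney type.* Use the maximum norm $\|\cdot\|$. Write $\mathcal C=[0,1]^r\setminus\bigcup_{k\ge1}O_k$, with open cubes $O_k$, possibly empty. Set
$$\delta(\mathbf x)=\sum_k2^{-k}\min\{1,\mathrm{dist}(\mathbf x,\mathbb R^r\setminus O_k)\}.$$
This function is 1-Lipschitz and at most 1, and its zero set in $[0,1]^r$ is $\mathcal C$.

A *test* is a pair $(j,\mathbf s)$ with $j\ge1$, $\mathbf s\in2^{-j}\mathbb Z^r\cap[0,1)^r$ and $3<2^j\delta(\mathbf s)<10$. Its *core* is $\{2^j\|\mathbf x-\mathbf s\|\le1\}$, and its *support* is $\{2^j\|\mathbf x-\mathbf s\|<2\}$. On the support we have $1<2^j\delta<12$, so the support misses $\mathcal C$. Every $\mathbf p\in[0,1]^r\setminus\mathcal C$ lies in a core: choose $j$ with $4<2^j\delta(\mathbf p)\le8$, and a grid point within $2^{-j}$ of $\mathbf p$.

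Divide the tests into $4^{r+1}$ classes according to $(j,2^j\mathbf s)$ modulo 4. Within a class, the supports are disjoint. For equal $j$ this follows from the spacing of the centres, and for different $j$ from the bounds on $\delta$.

It remains to construct, for one class, a map that is silent when $\mathbf p$ lies in no support and rings when $\mathbf p$ lies in a core.

*Step 2: Listing the tests.* Write the class as a sequence of symbols. Begin with a marker. For each test $(j,\mathbf s)$, write $j$ digit symbols carrying the successive binary digits of $s_1,\dots,s_r$, followed by a marker. Blanks may be inserted anywhere, and a finite list is continued by blanks.

Encode the symbols by $r+2$ binary sequences: a marker flag $\mu$, a digit flag $\nu$, and digits $\beta_1,\dots,\beta_r$. We generate these as linear forms of the state along the orbit of $\mathbf 0$. The updates below are simultaneous. One coordinate is $o\leftarrow\sigma(1)$, so that $1-o$ indicates time zero.

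To generate a binary sequence $(\omega_n)_{n\ge1}$, put $\omega=\sum_n2\omega_n3^{-n}$ and use two coordinates,
$$\tau\leftarrow\sigma(\varphi),\qquad \chi\leftarrow\sigma(3\varphi-1),\qquad\text{where }\varphi=3\tau-2\chi+\omega(1-o).$$
By induction, $\varphi=\sum_{k\ge1}2\omega_{n+k}3^{-k}$ at time $n\ge0$, and $\chi=\omega_n$ at time $n\ge1$.

If $\mathcal C$ is effectively closed, then $\delta$ is computable and the tests can be enumerated. The symbols are then printed by a counter machine that starts with empty counters and never halts (Minsky, 1967). Each instruction increments a counter, decrements a positive counter, or tests a counter for zero. Each edge of the flow chart prints a symbol, possibly a blank.

In this case replace the pairs $(\tau,\chi)$ by coordinates $f_e$, one for each edge $e$, and $z_{jk}$, one for each instruction $j$ and counter $k$. Put
$$I_j=\sum_{e\text{ into }j}f_e+(1-o)1_{\{j=1\}},\qquad C_k=\sum_jz_{jk}+1-o.$$
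Let $z_{jk}\leftarrow\sigma(m_{jk}C_k+2I_j-2)$, where $m_{jk}$ is $1/2$, $2$ or $1$ according as instruction $j$ increments, decrements or preserves counter $k$. An unconditional edge out of $j$ has $f_e\leftarrow\sigma(I_j)$. If $j$ tests counter $k$, its zero edge has $f_e\leftarrow\sigma(2C_k+I_j-2)$, and its other edge has $f_e\leftarrow\sigma(2I_j-2C_k)$.

By induction, $I_j$ indicates the current instruction, $f_e$ indicates the last edge taken, and $C_k=2^{-c}$ when counter $k$ holds $c$. The binary sequences are sums of the $f_e$, and all coefficients are rational.

*Step 3: Performing the tests.* For $i\le r$, add three coordinates with sum $w_i=w_{i1}+w_{i2}+w_{i3}$:
$$\begin{aligned}
w_{i1}&\leftarrow\sigma\big(p_i/4-1/2+\mu\big),\\
w_{i2}&\leftarrow\sigma\big(2w_i-1/2-\beta_i/4-2(1-\nu)\big),\\
w_{i3}&\leftarrow\sigma(w_i-\mu-\nu).
\end{aligned}$$
Along the orbit of $\mathbf 0$, at most one of the three is nonzero. Put $\zeta_i=4w_i-2$, which is initially $-2$. A marker sets $\zeta_i$ to $p_i$, and a blank preserves it. A digit replaces it by $2\zeta_i-\beta_i$, truncated to $[-2,2]$. Digits preserve the values $\pm2$. Hence, when the marker closing the test $(j,\mathbf s)$ appears, $\zeta_i$ is the truncation of $2^j(p_i-s_i)$.

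Add the coordinates
$$e_i^\pm\leftarrow\sigma(\pm\zeta_i-1),\qquad \tilde\mu\leftarrow\sigma(\mu),\qquad h\leftarrow\sigma\Big(\tilde\mu-\sum_i(e_i^++e_i^-)\Big).$$
Then $h$ can be nonzero only two steps after a closing marker. At that time $h=1$ if $\mathbf p$ is in the core of the test, and $h=0$ if $\mathbf p$ is outside its support.

Finally, let the integer $\kappa$ be at least twice the maximum of all the arguments of $\sigma$ above, over all states in the cube and all $\mathbf p$. Subtract $\kappa h$ from each of these arguments, and append a last coordinate $x_d\leftarrow\sigma(2h-1)$.

The new $x_d$ is positive only if $h>1/2$, in which case every other coordinate becomes zero. No update uses $x_d$. The parameter enters only $w_{i1}$, whose argument at $\mathbf x=\mathbf 0$ is negative. So this is a restart map. The subtraction has no effect until $h$ is positive. Since the supports are disjoint, the map has the property required in Step 1. In the general case there are $1+2(r+2)+5r+3=7r+8$ coordinates. $\Box$

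**Proof of Lemma A.2.** Choose an integer $\Lambda\ge2\sum_j|\Theta_{ji}|+|b_i|+2$ for all $i$, and let $\varepsilon=1/(144\Lambda)$. The network has a feedback signal $\mathbf U=(U_1,\dots,U_d)$. Put
$$\psi=\varepsilon U_d/2,\qquad g_i=-(\mathbf U\boldsymbol\Theta)_i+\pi_it/2.$$
The clock consists of the gates $J=\{1,2,3\}$:
$$y_1=P_{1/3}(-2y_2-\psi),\qquad y_2=P_{1/3}(-2y_3),\qquad y_3=P_{1/3}(-2y_1). \tag{A.1}$$
With indices modulo 3, write
$$L_k=y_k+t/3,\qquad W_k=L_k+2L_{k+1}-t+\psi1_{\{k=1\}},\qquad S=W_1+W_2+W_3.$$
By Fact 4, $W_k\ge0$ and $L_k$ increases only when $W_k=0$. The other equations, for $i\le d$ and $e=0,1$, are
$$\begin{aligned}
Q_i^e&=\Gamma\big(g_i+2\Lambda W_3+(b_i-e)L_2-30\Lambda L_3\big),\qquad F_i=Q_i^0-Q_i^1,\\
V_i&=\Gamma\big(-F_i-6\Lambda(t-L_3)\big),\\
\bar U_i&=P_2(-V_i),\qquad U_i^*=P_2(-\bar U_i),
\end{aligned} \tag{A.2}$$
together with $\mathbf U=\mathbf U^*$. The $Q$'s compute one step of the map, $V$ stores the result, and the last two gates limit its speed.

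By Fact 1, each of $Q_i^e$ and $V_i$ is a new gate plus a linear form in earlier gates. The rates of these new gates are $(30\Lambda-b_i+e)/3-\pi_i/2$ and $4\Lambda$, respectively. This is the only place where $\boldsymbol\pi$ enters.

Order the gates as $\mathbf U$, clock, $Q$, $V$, $\bar{\mathbf U}$. Every positive weight then points forward. If a constant vector satisfies $\mathbf y=\mathbf y\mathbf B$, then the linear forms $W_k$, $Q_i^e$, $V_i$, $\bar U_i+V_i$ and $U_i+\bar U_i$ vanish on it. This forces $\bar{\mathbf U}=\mathbf U=\mathbf 0$, then $y_1=y_2=y_3=0$, and then $\mathbf y=\mathbf 0$. So the system is a network.

By Fact 3, each $U_i^*$ is 2-Lipschitz. In Steps 1–3 we do not assume $\mathbf U=\mathbf U^*$. We take any $\mathbf U$ with 2-Lipschitz coordinates and $\mathbf U(0)=\mathbf 0$, and any Lipschitz solution of (A.1). In particular, $|\dot\psi|\le\varepsilon$.

*Step 1: The clock.* The point $(W_1,W_2,W_3)$ cannot enter the open orthant, where all its coordinates decrease. The set where $W_k=W_{k+1}=0<W_{k+2}$ is null. Indeed, a.e. on this set $\dot L_{k+1}\ge1-\varepsilon$, and hence $\dot L_k\le1+\varepsilon-2\dot L_{k+1}<0$.

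Thus, at almost every time with $S>0$, exactly one $W_k$ vanishes. Call this *phase $k$*. In it only $L_k$ increases, and the slopes are as follows.

| Phase $k$ | $\dot L_k$ | $\dot W_1$ | $\dot W_2$ | $\dot W_3$ |
|---|---|---|---|---|
| 1 | $1-\dot\psi$ | $0$ | $-1$ | $1-2\dot\psi$ |
| 2 | $1$ | $1+\dot\psi$ | $0$ | $-1$ |
| 3 | $1$ | $-1+\dot\psi$ | $1$ | $0$ |

It follows that $S$ is $2\varepsilon$-Lipschitz.

Let $(t_-,t_+)$ be a component of $\{S>0\}$. In phase $k$, the ratio $W_{k-1}/S$ has derivative between $1/(2S)$ and $2/S$. So $(W_1,W_2,W_3)/S$ moves around the boundary of the simplex in one direction. Since $S$ is Lipschitz, $\int dt/S$ diverges at both ends of the component, also when $t_+=\infty$. The component therefore splits into cycles indexed by $n\in\mathbb Z$, each made of phases 1, 2 and 3 in that order.

The coordinate that rises from zero in one phase returns to zero in the next. By the table, the lengths of consecutive phases differ by a factor of at most $1.1$. Let $\ell_n$ be the length of phase 2 in cycle $n$.

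*Step 2: The signals vanish when $S$ does.* Call $f$ *$C$-small* if
$$|f(t)-f(s)|\le C\{2S(t)+3\varepsilon(t-s)\}\qquad\text{for }s\le t.$$
Any $f$ with $|f|\le CS$ is $C$-small. Each $y_k$ is a combination of $W_1-\psi$, $W_2$ and $W_3$ with coefficients of modulus at most $4/9$, so it is 1-small.

The argument of $\Gamma$ in $Q_i^e$ is the sum of a $\Lambda$-Lipschitz function, a $33\Lambda$-small function, and a linear function with slope at most $-9\Lambda$. Hence $0\le Q_i^e\le66\Lambda S$. The argument in $V_i$ is then a $72\Lambda$-small function minus $4\Lambda t$, so $0\le V_i\le144\Lambda S$.

Now $-\bar U_i(t)=\min_{s\le t}\{V_i(s)+2(t-s)\}$ lies in $[0,V_i(t)]$, and $144\Lambda S$ is 2-Lipschitz. Therefore
$$0\le-\bar U_i\le U_i^*\le P_2V_i\le144\Lambda S. \tag{A.3}$$
In particular, $Q_i^e$, $V_i$ and $P_2V_i$ vanish at $t_-$. Times before $t_-$ may thus be ignored in the maxima that define them on $(t_-,t_+)$.

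*Step 3: One cycle.* The argument in $Q_i^e$ has slope in $(0,4\Lambda]$ in phase 1, in $[-3\Lambda,-\Lambda]$ in phase 2, and at most $-29\Lambda$ in phase 3. In every cycle, its gain in phase 1 is less than its loss in the first quarter of phase 3. Hence $Q_i^e=0$ on the last three quarters of every phase 3.

Consequently, at the end of phase 2, $Q_i^e$ is the positive part of the increment of its argument over phases 1 and 2. Over these phases $W_3$ has increment zero and $L_2$ has increment $\ell_n$. Let $g_{n,i}$ be the corresponding increment of $g_i$. The value of $F_i$ at the end of phase 2 is then
$$X_{n,i}=\ell_n\,\sigma(g_{n,i}/\ell_n+b_i)\in[0,\ell_n]. \tag{A.4}$$

The arguments in $Q_i^0$ and $Q_i^1$ have equal slopes in phases 1 and 3. So $F_i=0$ in phase 1, and $F_i$ decreases from $X_{n,i}$ to zero within the first quarter of phase 3. In phase 2, $\dot F_i\ge-3\Lambda$.

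The argument in $V_i$ therefore has slope $-6\Lambda$ in phase 1 and decreases in phase 2. In phase 3 it rises by $X_{n,i}$ during the first quarter and is constant afterwards. This gain is lost within the first quarter of the next phase 1. Thus $V_i$ consists of pulses. The $n$th pulse is supported on phase 3 of cycle $n$ and the first quarter of the next phase. It is at most $X_{n,i}$, and it equals $X_{n,i}$ on the last three quarters of phase 3.

Three quarters of either of these two phases has length at least $0.75\ell_n/1.21>X_{n,i}/2$. It follows that $P_2V_i=0$ throughout every phase 2, and that $-\bar U_i=P_2V_i=X_{n,i}$ at the end of cycle $n$. By (A.3),
$$\mathbf U^*=\mathbf 0\ \text{ in every phase 2},\qquad \mathbf U^*=\mathbf X_n\ \text{ at the end of cycle }n. \tag{A.5}$$

*Step 4: The recursion.* Now let $\mathbf U=\mathbf U^*$, and put $\eta_n=\varepsilon X_{n,d}/2$. By (A.5), $\psi$ vanishes in phase 2, gains $\eta_n$ over phase 3, and loses it over the next phase 1. The table shows that both of these phases have length $\ell_n+\eta_n$, and that
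$$\ell_{n+1}=\ell_n+3\eta_n. \tag{A.6}$$
With $\mathbf x_n=\mathbf X_n/\ell_n$, equation (A.4) becomes
$$\mathbf x_{n+1}=\Phi_{\theta_n}\Big(\frac{\ell_n}{\ell_{n+1}}\mathbf x_n\Big),\qquad \theta_n=\frac{\ell_n+2\eta_n}{\ell_n+3\eta_n}.$$

If $x_{n,d}=0$, both ratios equal one. If $x_{n,d}>0$, the other coordinates of $\mathbf x_n$ vanish, because $\mathbf x_n$ is a value of $\Phi_{\theta_{n-1}}$. Then $\mathbf x_n\boldsymbol\Theta=\mathbf 0$ and $\mathbf x_{n+1}=\Phi(\mathbf 0)$. In both cases,
$$\mathbf x_{n+1}=\Phi(\mathbf x_n).$$

Since $\sum_{n<0}\ell_n<\infty$, (A.6) forces $x_{n,d}>0$ for arbitrarily negative $n$. After each such $n$, we have $\mathbf x_{n+j}=\Phi^j(\mathbf 0)$ for all $j\ge1$.

If the map is silent, there can be at most one such $n$, a contradiction. So $S\equiv0$, and Step 2 gives $\mathbf y\equiv\mathbf 0$. This proves (i).

Suppose the map first rings at step $m$. Then $(\mathbf x_n)$ runs periodically through $\Phi(\mathbf 0),\dots,\Phi^m(\mathbf 0)$. Hence $\ell_{n+m}=\rho\ell_n$, where $\rho>1$ depends only on the map. So $t_+=\infty$, and $\{S>0\}$ has only one component. For $t$ in cycle $n$, summing a geometric series gives $t-t_-\le C\ell_n$. Also $S(t)\ge\ell_n/2$, since $S=\ell_n$ in phase 2 and $S$ is $2\varepsilon$-Lipschitz. This proves (2.3). A solution with $S\not\equiv0$ passes through all three phases, so it is not linear.

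*Step 5: Existence when the map rings.* Take the periodic sequence $(\mathbf x_n)_{n\in\mathbb Z}$ above and $\ell_0=1$. Define $\ell_n$, $\mathbf X_n$, $\eta_n$ and the phase lengths as in Step 4. The lengths are summable as $n\to-\infty$, so the phases can be laid end to end on $(0,\infty)$.

Let $\mathcal U$ be the set of functions with 2-Lipschitz coordinates that vanish at zero and take the values prescribed in (A.5). Linear interpolation shows that $\mathcal U$ is nonempty. It is convex, and compact for locally uniform convergence.

For $\mathbf U\in\mathcal U$, the table defines a solution of (A.1) with exactly the prescribed phases. This solution depends continuously on $\mathbf U$, and so does the output $\mathbf U^*$ of (A.2). Step 3 and the calculation in Step 4 show that $\mathbf U^*\in\mathcal U$. The Schauder–Tychonoff theorem gives a fixed point, which is a solution with $S\not\equiv0$. $\Box$

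**Proof of Lemma A.3.** The $\lambda_k$ are well defined by recursion, since $B_{jk}^+=0$ for $j\ge k$. Write $\mathbf L-t\tilde{\mathbf c}=(\mathbf y,\tilde{\mathbf y})$. By Fact 4, the conditions for a fluid path from $\mathbf 0$ are
$$y_k=P_{c_k}\big(-(\mathbf y\mathbf B^-+\tilde{\mathbf y}\mathbf B^+)_k\big),\qquad \tilde y_k=P_{\lambda_k}(-y_k).$$
Always $\dot y_j\ge-c_j^0$. Suppose that $\dot y_j\le\lambda_j$ and $\tilde y_j=-y_j$ for $j<k$. Fact 3 gives $\dot y_k\le\lambda_k$, and Fact 2 then gives $\tilde y_k=-y_k$. By induction $\tilde{\mathbf y}=-\mathbf y$, so $\mathbf y$ solves the network.

Conversely, the same induction gives $\dot y_k\le\lambda_k$ for every solution of the network, so $(\mathbf y,-\mathbf y)$ solves the displayed equations. Finally, a left null vector of $\mathbf I+\mathbf G$ has the form $(\mathbf y,-\mathbf y)$ with $\mathbf y=\mathbf y\mathbf B$, and is therefore zero. $\Box$

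Two more lemmas are needed for Theorem 2.1. We now count all draws, including those of immigration balls. Write $\mathbf Z(i)$, $\mathbf N(i)$ and $N_0(i)$ for the values after $i$ draws, and $\mathcal F_i$ for the history. Then
$$\mathbf Z(i)=\mathbf Z(0)+N_0(i)\mathbf a-\mathbf N(i)\mathbf R+\mathbf M(i), \tag{A.7}$$
where $\mathbf M$, the sum of the centred rows of the adding rules used, is a martingale with bounded increments. With $\boldsymbol\Delta$ from Assumption 2.2, put
$$Y(i)=\Big(\sum_k\Delta_kZ_k^+(i)^2\Big)^{1/2},\qquad e(i,m)=\max_{i\le j\le i+m}\{Y(j)+|\mathbf M(j)-\mathbf M(i)|\}.$$

**Lemma A.4.** *There are $\gamma,C>0$ such that $\mathsf E[e^{\gamma Y(i+1)}\mid\mathcal F_i]\le e^{\gamma Y(i)}+C$. Almost surely, $e(0,i)=o(i)$ and $i=O(|\mathbf N(i)|)$.*

**Proof.** Use the inequality $((x+h)^+)^2\le(x^+)^2+2x^+h+h^2$ and Assumption 2.2. With $\mathbf Z^+=\mathbf Z^+(i)$,
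$$\mathsf E[Y(i+1)^2-Y(i)^2\mid\mathcal F_i]\le\frac{2(Z_{0,0}\mathbf a-\mathbf Z^+\mathbf R)\boldsymbol\Delta(\mathbf Z^+)'}{Z_{0,0}+|\mathbf Z^+|}+C\le C'-cY(i).$$
Since $x-y\le(x^2-y^2)/(2y)$ for $y>0$, the drift of $Y$ is at most $-c/4$ when $Y$ is large. The increments of $Y$ are bounded, so a Taylor expansion gives the first claim for small $\gamma$.

The Borel–Cantelli lemma now gives $Y(i)=O(\log i)$, and Azuma's inequality gives $\mathbf M(i)=o(i)$. By (A.7), $N_0(i)\le C(1+Y(i)+|\mathbf N(i)|)$, which proves the last claim. $\Box$

**Lemma A.5.** *There is $c_0>0$ with the following property. Fix $T>0$ and let $\ell_j\to\infty$. For each $j$, take a realization of the urn and a draw $i_j$, such that $-\mathbf Z(i_j)/\ell_j\to\mathbf w$ and $e(i_j,T\ell_j)=o(\ell_j)$. Put $i=i_j+\lfloor\tau\ell_j\rfloor$. Along a subsequence, uniformly for $\tau\in[0,T]$,*
$$\ell_j^{-1}\big(N_0(i)-N_0(i_j),\ \mathbf N(i)-\mathbf N(i_j),\ -\mathbf Z(i)\big)\to\big(t(\tau),\ \mathbf L(t(\tau)),\ \mathbf W(t(\tau))\big),$$
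*where $(\mathbf L,\mathbf W)$ is a fluid path from $\mathbf w$ and $c_0\le\dot t\le1$.*

**Proof.** The increments are bounded, so the Arzelà–Ascoli theorem gives a Lipschitz limit $(t,\hat{\mathbf L},\hat{\mathbf W})$, with $t+|\hat{\mathbf L}|=\tau$. By (A.7) and the bound on $e$,
$$\hat{\mathbf W}=\mathbf w+\hat{\mathbf L}\mathbf R-t\mathbf a\ge\mathbf 0.$$
A type with a negative count is never drawn, so $\hat L_k$ increases only when $\hat W_k=0$.

Let $\mathbf x$ be the derivative of $\hat{\mathbf L}$. As in (2.2), we get $\mathbf x\mathbf R\boldsymbol\Delta\mathbf x'=\dot t\,\mathbf a\boldsymbol\Delta\mathbf x'$ a.e. Assumption 2.2 gives $|\mathbf x|\le C\dot t$, so $\dot t\ge c_0=1/(1+C)$. Using $t$ as the time variable gives a fluid path on $[0,t(T)]$.

To extend this path, apply the argument with $T=1$ to urns started at $-j\mathbf w$, for any $\mathbf w\ge\mathbf 0$. For these urns $e(0,j)/j\to0$ in probability, by Lemma A.4 and Azuma's inequality. So a path on $[0,c_0]$ starts from every $\mathbf w\ge\mathbf 0$, with a uniform Lipschitz constant, and such paths can be concatenated. $\Box$

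**Proof of Theorem 2.1.** Let $\mathbf M_n$ be the value of $\mathbf M$ after $n$ assignments. Since $\mathbf a\mathbf A=\mathbf 0$, multiplying (A.7) by $\mathbf A$ gives
$$\mathbf N_n-n\mathbf v=(\mathbf M_n-\mathbf Z_n+\mathbf Z_0)\mathbf A. \tag{A.8}$$
By Lemma A.4, the $n$th assignment occurs within $O(n)$ draws a.s.

(i) Lemma A.5, with $i_j=0$ and $T=1$, shows that a.s. every limit point of $\mathbf Z(i)/i$ is zero. Now use (A.8).

(ii) Consistency follows from (i). Fix an integer $T\ge T_0/c_0$. There are $\eta>0$ and $\ell_0$ such that, for every realization and every integer $\ell\ge\ell_0$,
$$|\mathbf Z(i)|\le\ell\ \text{ and }\ e(i,T\ell)\le\eta\ell\quad\text{imply}\quad|\mathbf Z(i+T\ell)|\le\ell.$$
Otherwise Lemma A.5 would give a fluid path with $|\mathbf w|\le1$ and $|\mathbf W(t(T))|\ge1$, although $t(T)\ge T_0$.

Take $\ell=\lceil C\log m\rceil$ with $C$ large. By Lemma A.4 and Azuma's inequality, the probability that $e(i,T\ell)>\eta\ell$ for some $i\le m$ is $O(m^{-2})$. Induction along the multiples of $T\ell$, and the Borel–Cantelli lemma, give $\mathbf Z(m)=O(\log m)$ a.s.

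Given the past and an assignment to treatment $k$, the next increment of $\mathbf M_n$ has mean zero and covariance $\mathsf{Var}\{\mathbf D_1^{(k)}\}$. The increments are bounded, and the average of these covariances tends to $\sum_kv_k\mathsf{Var}\{\mathbf D_1^{(k)}\}$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and (A.8) give (2.4).

(iii) By scaling, there is a fluid path $(\mathbf L,\mathbf W)$ from $\mathbf 0$ with $S(1)>0$. With $c$ from (2.3), fix
$$0<\kappa<\min\Big\{\frac{cc_0}{2},\ \frac{S(1)}{1+|\mathbf L(1)|}\Big\}.$$
Write $|\mathbf Z|_J=\sum_{k\in J}|Z_k|$. There is $\eta>0$ such that, for all large $i$ and every realization from the given initial composition,
$$|\mathbf Z(i)|_J\ge\kappa i\ \text{ and }\ e(0,2i)\le\eta i\quad\text{imply}\quad|\mathbf Z(2i)|_J\ge2\kappa i. \tag{A.9}$$
Otherwise Lemma A.5 would give a fluid path from $\mathbf 0$ with $S(t(1))>0$ and $S(t(2))\le2\kappa<c\{t(2)-t(1)\}$, contrary to (2.3).

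We next steer the urn along $(\mathbf L,\mathbf W)$. For small $\delta>0$ and large $\lambda$, prescribe the following draws. First draw an immigration ball $\lceil\delta\lambda\rceil$ times. Then let $t$ run from 0 to 1. Draw an immigration ball at each jump of $\lfloor\lambda t\rfloor$, and a ball of type $k$ at each jump of $\lfloor\lambda L_k(t)\rfloor$, breaking ties arbitrarily. Let $i_1$ be the total number of these draws.

With probability tending to one as $\lambda\to\infty$, the responses along this fixed sequence keep $|\mathbf M|\le\lambda^{2/3}$. For such responses,
$$\mathbf Z=-\lambda\mathbf W(t)+\delta\lambda\mathbf a+O(\lambda^{2/3})$$
throughout. Type $k$ is prescribed only when $W_k(t)=0$, so its count is then positive. Hence the event that the urn follows the prescription, with such responses, has positive probability. For $\delta$ small and then $\lambda$ large, on this event
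$$|\mathbf Z(i_1)|_J\ge\kappa i_1,\qquad e(0,i_1)\le\eta i_1/8.$$

Condition on this event. By Lemma A.4 and Azuma's inequality, the probability that $Y(i)>\eta i/4$ or $|\mathbf M(i)-\mathbf M(i_1)|>\eta i/8$ for some $i\ge i_1$ is at most
$$\sum_{i\ge i_1}\Big\{(e^{\gamma\eta i_1/8}+Ci)e^{-\gamma\eta i/4}+Ce^{-c'i}\Big\}.$$
This is less than one for large $\lambda$. On the complementary event, $e(0,2i)\le\eta i$ for all $i\ge i_1$. Iterating (A.9), we obtain
$$\limsup_i|\mathbf Z(i)|_J/i\ge\kappa\quad\text{with positive probability.} \tag{A.10}$$

Suppose that $\mathbf N_n/n\to\mathbf x$ on a realization satisfying (A.10) and the conclusions of Lemma A.4. The type last drawn has a count bounded below, and all counts are at most $o(n)$. So $\max_kZ_{n,k}/a_k=o(n)$, and (A.7) gives
$$N_{n,0}/n\to\min_k(\mathbf x\mathbf R)_k/a_k.$$
By monotonicity, $(N_0(i),\mathbf N(i))/i$ also converges. Lemma A.5 then gives a linear fluid path from $\mathbf 0$, with $\mathbf L$ a positive multiple of $t\mathbf x$, and $S\not\equiv0$ by (A.10).

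If $\mathbf x=\mathbf v$, every $L_k$ is strictly increasing, so $\mathbf W\equiv\mathbf 0$, a contradiction. Hence the urn is not consistent. Under the additional hypothesis in (iii), no limit $\mathbf x$ is possible. $\Box$
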